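# The cost of the operator norm in the split feasibility problem: the sharp exponent for coarse estimation in $\ell_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for the split feasibility problem are motivated by the difficulty of obtaining the operator norm. We measure this difficulty for operators $A$ on $\ell_p^d$, $2<p<\infty$, by the number of products with $A$ and $A^{\mathsf T}$. Every randomized adaptive algorithm that estimates $\|A\|$ within a factor $K$ needs at least $d^{2/p}(K\log d)^{-c}$ products, where $c=c(p)$. Conversely, for every integer $1\le k\le\log d$, a factor $ck$ is attained with $d^{2/p+1/k}(\log d)^c$ products chosen in advance, followed by a computation that may take exponential time. Hence a factor $(\log d)^2$ costs $d^{2/p}$ products, up to logarithms. For $1<p<2$ the same holds with the conjugate exponent. By contrast, $O(\log d)$ products are known to suffice for $p=1,2,\infty$.

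**Keywords:** split feasibility problem; self-adaptive method; operator norm; matrix–vector complexity; Banach space.

**AMS Subject Classification:** 65F35, 65K10, 68Q17, 46B07.

## 1 Introduction

Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth real Banach spaces, and let $1/p+1/q=1$. Given closed convex sets $C\subset E_1$, $Q\subset E_2$ and a bounded linear operator $A:E_1\to E_2$, the *split feasibility problem* (SFP) asks for
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$
It goes back to Censor and Elfving [6]. Put $f(x)=\frac1p\operatorname{dist}(Ax,Q)^p$. Schöpfer, Schuster and Louis [25] extended Byrne's CQ algorithm [5] to the iteration
$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-t_n\nabla f(x_n)\big),\tag{1.2}$$
where $J$ is the duality mapping and $\Pi_C$ is the Bregman projection. Shehu, Iyiola and Enyi [26] obtained a strongly convergent version under the condition
$$0<t_n<t^*(A):=\big(q/(C_q\|A\|^q)\big)^{1/(q-1)},\tag{1.3}$$
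where $C_q$ is the smoothness constant of $E_1^*$.

To avoid computing $\|A\|$, López et al. [20] introduced a self-adaptive step in Hilbert spaces. Pakalertpichian, Phitngam and Chanthabut [21] carried it to Banach spaces, together with a fixed point constraint, in the form
$$t_n=\rho_nf(x_n)^{p-1}/\|\nabla f(x_n)\|^p.\tag{1.4}$$

How much does (1.4) save? Condition (1.3) needs only a rough upper estimate of $\|A\|$, and the iterations see $A$ only through products with $A$ and $A^*$. On $\ell_2^d$, the randomized power method gives a constant-factor estimate with $O(\log d)$ products [17]. The same holds on $\ell_1^d$ and $\ell_\infty^d$ by Cauchy sketches [14, 16]. So the question is really about the other $\ell_p$ spaces, which belong to the setting of [21].

For those spaces, the power methods of Boyd [3] and Higham [13] carry no constant-factor guarantee. Approximating the norm is NP-hard [2, 12], and the general efficient algorithms lose a power of $d$ [11]; nonnegative matrices are easier [23]. These results concern running time and do not bound the number of products from below.

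The closest work is that of Krishnan, Mohanty and Woodruff [16], who place the dimension of a constant-factor linear sketch of this norm between $\Omega(d)$ and the trivial $O(d^2)$. For products chosen in advance, a lower bound of order $d^{2/p}$ follows from Li and Woodruff [19] and Dvoretzky's theorem. That argument says nothing about adaptive algorithms: when $p=2$, adaptivity lowers the cost from $d$ to $\log d$.

In this paper we show that, for $2<p<\infty$ and large constant or polylogarithmic factors, the exponent is $2/p$ even for adaptive algorithms. Both the upper bound and the adaptive lower bound appear to be new.

The upper bound combines stable sketches [14], hashing [7] and recursive subsampling [15] with a sequence of nets built from the answers. The lower bound hides a set of rows inside a family of nearly disjoint sets, as is done for statistical queries in [9]. It uses Gaussian conditioning as in [4, 27], and a covariance process resembling stochastic localization [8]. Its main new step is to control this process in a tensor norm of Haagerup and Pisier [24].

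## 2 Preliminaries and lemmas

From now on $2<p<\infty$. For a real $d\times d$ matrix $A$, let $\|A\|_p$ be its operator norm on $\ell_p^d$. Let $\operatorname{cost}_p(d,K)$ be the least number of products $Ax$ or $A^{\mathsf T}x$ with which a randomized adaptive algorithm can return, for every $A$ and with probability at least $2/3$, a number in $[\|A\|_p,K\|A\|_p]$. All other computation is free. Transposition shows that $\operatorname{cost}_q=\operatorname{cost}_p$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\operatorname{tr}X^{\mathsf T}Y$, and $\preceq$ for the positive semidefinite order. Constants $c,c_0,c_1,\dots$ depend at most on $p$. Symmetrization, contraction, Gaussian concentration and the Sudakov–Fernique inequality are used as in [18].

**Lemma 2.1** [10]. *If $k\ge cr^{p/2}$, there are $k\times r$ matrices $U,V$ with $|x|\le\|Ux\|_p\le2|x|$ and $|x|\le\|Vx\|_q\le2|x|$ for all $x\in\mathbb R^r$.*

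**Lemma 2.2** [22, 28, 1]. *Let $M_t=\sum_u\int_0^tW_{s,u}\,dB^u_s$, where the $B^u$ are independent Brownian motions and the $W_{s,u}$ are predictable $a\times b$ matrices.*

1. *If $\sum_u\int\|W_{s,u}\|_F^2\,ds\le v$ almost surely, then $\mathbb P(\sup_t\|M_t\|_F\ge x)\le4e^{-x^2/4v}$.*
2. *If $\sum_u\int W^{\mathsf T}W\,ds$ and $\sum_u\int WW^{\mathsf T}ds$ have norm at most $v$ almost surely, then $\mathbb P(\|M_\infty\|\ge x)\le(a+b)e^{-x^2/2v}$.*

**Lemma 2.3** (Haagerup; see [24]). *For a family of matrices $X$ indexed by a measure space, put $[X]^2=\|\int X\otimes X\|$. Then $[X]^2$ is the supremum of $\int\operatorname{tr}(aXbX^{\mathsf T})$ over $a,b\succeq0$ with $\|a\|_F,\|b\|_F\le1$. Moreover, for every scalar function $\kappa$,*
$$\Big\|\int\kappa\,X\otimes Y\Big\|\le\sup|\kappa|\,[X][Y].$$

*Proof.* Identify $X\otimes Y$ with $V\mapsto XVY^{\mathsf T}$. By the singular value decomposition, matrices of Frobenius norm one factor as $U=u_1u_2^{\mathsf T}$ and $V=v_1v_2^{\mathsf T}$, with $\|u_iu_i^{\mathsf T}\|_F=\|v_iv_i^{\mathsf T}\|_F=1$. Then $\langle U,XVY^{\mathsf T}\rangle=\langle u_1^{\mathsf T}Xv_1,u_2^{\mathsf T}Yv_2\rangle$. Both claims follow from the Cauchy–Schwarz inequality. ∎

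Let $\varphi_k$, $0\le k<2^J$, be the Walsh–Paley functions on $(0,m]$. They take the values $\pm1$ and are closed under products. Those with $k<2^j$ form an orthogonal basis for the functions that are constant on the dyadic intervals of length $m2^{-j}$. Multiples of $h=m2^{-J}$ are called *grid points*.

**Lemma 2.4.** *For every grid point $s$ we have $1_{(0,s]}=\sum_ka_k(s)\varphi_k$ with $|a_k(s)|\le\omega_k$, where the $\omega_k$ do not depend on $s$ and $\sum_k\omega_k=J+1$.*

*Proof.* If $2^j\le k<2^{j+1}$, then $\varphi_k$ has mean zero on each dyadic interval of length $m2^{-j}$. So we may take $\omega_k=2^{-j}$ and $\omega_0=1$. ∎

**Lemma 2.5** (cf. [7]). *Let $u\in\mathbb R^N$ satisfy $\sum_j\min(|u_j|,1/m)\le2$. From $O(m\log(N/\delta))$ random linear functionals, chosen independently of $u$, one can compute $b$ such that, with probability at least $1-\delta$, every $b_j$ lies between $0$ and $u_j$ and $|u_j-b_j|\le1/m$.*

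*Proof.* Distribute the coordinates randomly among $40m$ buckets and measure the bucket sums. The truncated mass of the other coordinates in the bucket of $j$ has mean at most $1/(20m)$. With probability at least $9/10$ it is below $1/(2m)$, and then the bucket sum is within $1/(2m)$ of $u_j$. Take the median of $O(\log(N/\delta))$ repetitions and move it towards zero by $1/(2m)$, stopping at zero. ∎

## 3 Main results

**Theorem 3.1.** *Let $2<p<\infty$. There is $c=c(p)$ such that, for all $d\ge3$:*

(i) *$\operatorname{cost}_p(d,ck)\le d^{2/p+1/k}(\log d)^c$ for every integer $1\le k\le\log d$, using only products with $A$ chosen in advance;*

(ii) *$\operatorname{cost}_p(d,K)\ge d^{2/p}(K\log d)^{-c}$ for every $K\ge1$.*

### 3.1 The upper bound

**Lemma 3.2.** *Let $\nu\ge2$ be an integer, $N=\nu^j\le d^{c}$ and $0<\eta<1$. Put $m=\lceil\nu^2\eta^{-2}(\log d)^{c_1}\rceil$ with $c_1$ large. Let $M$ be a $d\times N$ matrix with $\sum_l\min(|M_{il}|,1/m)\le1$ for every $i$. From $O(m\log^2d)$ products with $M$, chosen in advance, one can compute a $d\times N$ matrix $B$ and a matrix $F$ with at most $2N/\nu^2$ columns such that, with probability at least $1-1/(100\log d)$,*
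$$\|(M-B)^{\mathsf T}z\|_1\le\|F^{\mathsf T}z\|_1+\eta\|z\|_1,\qquad\|F^{\mathsf T}z\|_1\le2j\|z\|_1\qquad(z\in\mathbb R^d).$$

*Proof.* Put $R_0=M$. If $R_s$ has fewer than $\nu^2$ columns, read all of them, put $B_s=R_s$ and $L_s=0$, and stop. Otherwise apply Lemma 2.5 to every row of $R_s$, using the same functionals, to obtain $B_s$. Put $L_s=R_s-B_s$. Form $R_{s+1}$ by sampling columns of $L_s$ independently and uniformly, reducing their number by the factor $\nu^2$, and multiplying them by $\nu^2$. A product with $R_s$ equals a predetermined product with $M$ minus a known vector.

Suppose that $L_s$ has entries at most $1/m$ in modulus and rows of $\ell_1$ norm at most $2$. Put
$$Z=\sup_{\|z\|_1\le1}\big|\,\|R_{s+1}^{\mathsf T}z\|_1-\|L_s^{\mathsf T}z\|_1\big|.$$
The rows of $R_{s+1}$ have squared Euclidean norm at most $(\nu^2/m)(2+Z)$. Symmetrization and contraction give
$$\mathbb EZ\le4\sqrt{2\log2d}\;\nu m^{-1/2}(2+\mathbb EZ)^{1/2}.$$
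By the choice of $m$ and Markov's inequality, $Z\le\eta/j$ outside an event of probability $1/(200j\log d)$.

The rows of $L_0$ have $\ell_1$ norm at most $1$, and each stage adds at most $\eta/j$. So the supposition, and the hypothesis of Lemma 2.5, persist through all of the at most $j$ stages. Therefore
$$\|L_s^{\mathsf T}z\|_1\le\|B_{s+1}^{\mathsf T}z\|_1+\|L_{s+1}^{\mathsf T}z\|_1+(\eta/j)\|z\|_1.$$
Take $B=B_0$ and $F=[B_1,B_2,\dots]$. ∎

*Proof of Theorem 3.1(i).* Recall that $\|A\|_p=\max_{\|y\|_q\le1}\|A^{\mathsf T}y\|_q$. Let $\vartheta$ be a symmetric $q$-stable variable; $\mathbb E|\vartheta|<\infty$ because $q>1$. Fix $0<a<b$ with $\mathbb P(|\vartheta|<a)=\mathbb P(|\vartheta|>b)=1/10$.

Let $\Theta$ be a $d\times N$ matrix of independent copies of $\vartheta$, and fix $v$. By Hoeffding's inequality, with probability at least $1-2e^{-N/50}$:

(∗) at most $N/5$ coordinates of $\Theta^{\mathsf T}v$ have modulus below $a\|v\|_q$, and at most $N/5$ have modulus above $b\|v\|_q$.

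Apply (∗) to the rows of $A$ and take medians. With $O(\log d)$ products and probability $0.99$, we obtain $R\le(b/a)\|A\|_p$ that bounds the $\ell_q$ norm of every row. We may assume $R>0$.

Put $\eta=c_2^{-1}d^{-1/p}/k$ and $\nu=\lceil c_3d^{1/(2k)}\log d\rceil$, with first $c_2$ and then $c_3$ large. Let $j\le2k$ be the least integer with $\nu^j\ge2000d$. For $0\le s<j$, put $N_s=\nu^{j-s}$ and draw independent stable $d\times N_s$ matrices $\Theta_s$. Set
$$M_s=A\Theta_s/(2N_sR\,\mathbb E|\vartheta|).$$
The truncated row sums of $M_s$ have mean at most $1/2$, so each exceeds $1$ with probability at most $e^{-m/6}$. Lemma 3.2 therefore gives matrices $B_s,F_s$. The vectors to which $A$ is applied do not depend on $R$, and their number is at most $d^{2/p+1/k}(\log d)^c$.

Let $Y_0\ni0$ be a $1/2$-net of the unit ball of $\ell_q^d$ with at most $5^d$ points. Its elements satisfy $\|y\|_1\le d^{1/p}$. Let $Y_{s+1}\ni0$ be a maximal subset of $Y_s$ whose points are more than $\eta d^{1/p}$ apart in the seminorm $\|F_s^{\mathsf T}\cdot\|_1$. Let $\pi_s:Y_s\to Y_{s+1}$ choose a nearest point. This seminorm has rank at most $2N_s/\nu^2$, so comparison of volumes gives
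$$\log|Y_{s+1}|\le(2N_s/\nu^2)\log(1+4j/\eta)\le N_s/(1000\nu).$$
Thus $\log|Y_s|\le N_s/1000$ for every $s<j$. The last matrix $F_{j-1}$ has no columns, so $Y_j=\{0\}$. Since $Y_s$ is independent of $\Theta_s$, with probability $0.99$ property (∗) holds for $\Theta_s$ and all vectors $A^{\mathsf T}(y-y')$ with $y,y'\in Y_s$, for every $s$.

Let $z=y-\pi_sy$ with $y\in Y_s$. By Lemma 3.2, $\|(M_s-B_s)^{\mathsf T}z\|_1\le3\eta d^{1/p}$. Hence the known vector $2N_sR\,\mathbb E|\vartheta|\,B_s^{\mathsf T}z$ differs from $\Theta_s^{\mathsf T}A^{\mathsf T}z$ by at most
$$30R\,\mathbb E|\vartheta|\,\eta d^{1/p}\le a\|A\|_p/(8k)$$
in all but $N_s/5$ coordinates. The median modulus of its coordinates is therefore within $a\|A\|_p/(8k)$ of the interval $[a\|A^{\mathsf T}z\|_q,\,b\|A^{\mathsf T}z\|_q]$.

Let $E$ be the largest of these medians. Since $\|z\|_q\le2$, we have $E\le3b\|A\|_p$. Some $y\in Y_0$ satisfies $\|A^{\mathsf T}y\|_q\ge\|A\|_p/2$, and this $y$ is a telescoping sum of $j\le2k$ of the vectors $z$. Hence $E\ge a\|A\|_p/(8k)$. The algorithm returns $8kE/a$. ∎

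### 3.2 A hidden set of blocks

In the rest of this section, $o(1)$ refers to $r\to\infty$, uniformly in all other data.

Let $H=H_1\oplus\dots\oplus H_n$ with $H_i=\mathbb R^r$, and let $P_i$ be the projection onto $H_i$. Let $\mathcal T$ be a family of $r^3$ subsets of $\{1,\dots,n\}$, any two of which share at most $L$ elements, where $L\ge1$. Draw $T$ uniformly from $\mathcal T$ and, independently, $y\sim N(0,I)$ in $H$.

A *query* consists of an ordered pair $e=(i,j)$ and a vector $v\in H_j$. The *null* answer is a fresh standard Gaussian vector $g\in H_i$. The *planted* answer is
$$g+1_{\{i,j\in T\}}\,r^{-1/2}\langle y,v\rangle P_iy.\tag{3.1}$$
A randomized adaptive strategy is *$\mu$-admissible* if, for every $e$, the sum $C_e$ of $vv^{\mathsf T}$ over its queries with pair $e$ always satisfies $C_e\preceq\mu^2I$. Its *transcript* consists of its random choices and the answers.

**Proposition 3.3.** *There is an absolute constant $c_0$ with the following property. Let $\mu L\le(\log r)^{-6}$ and $1\le m\le r/(n\log r)^{c_0}$. For every $\mu$-admissible strategy with at most $m$ queries:*

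(a) *the null and planted transcripts are at total variation distance $o(1)$;*

(b) *if $w_1,\dots,w_m$ have norm at most one and are determined by the transcript, then $\sum_k\langle y,w_k\rangle^4\le m\log r$ with planted probability $1-o(1)$.*

*Proof.* Add zero queries so that there are exactly $m$. Realize the $k$-th null answer as $P_i(B_k-B_{k-1})$, where $B$ is a Brownian motion in $H$. For $t\in(k-1,k]$, let $e_t,v_t,P_t$ denote the pair, the vector and the projection $P_i$ of the $k$-th query. We write $e\subset T$ when both entries of $e$ lie in $T$. The planted law of $(T,y,B)$ has density $e^\ell$ with respect to the null law, where
$$\ell=\int_0^m1_{\{e_t\subset T\}}\Big(r^{-1/2}\langle y,v_t\rangle\langle y,P_tdB_t\rangle-\frac{\langle y,v_t\rangle^2|P_ty|^2}{2r}\,dt\Big).$$
Put $C=\sum_eC_e$. Then $\|C\|\le n^2$, $\operatorname{tr}C\le m$ and $\|C\|_F\le n\sqrt m$.

We construct a Gaussian approximation to the posterior law of $y$ and show that it stays under control for most $T$.

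**Step 1. The covariance processes.** Use the Walsh system with $J=\lceil51\log_2r\rceil$, so that $h\le r^{-50}$. Put
$$\Lambda=J+2,\qquad\varepsilon=\sqrt{m/r},\qquad\theta=\Lambda^5n^2r,\qquad\Phi=2\varepsilon\theta.$$
Then $\Phi\ge m$. By the choice of $c_0$, the ratio $\Phi/r$ is smaller than any prescribed negative power of $n\Lambda$.

For each $T$, define a symmetric matrix $G=G^T$ by
$$G_0=I,\qquad dG=dN+dN^{\mathsf T},\qquad dN=\chi_tr^{-1/2}(G_tP_tdB_t)(G_tv_t)^{\mathsf T}.$$
Here $\chi_t=1$ if $e_t\subset T$ and $T$ has not been frozen, and $\chi_t=0$ otherwise. Let $X_k(t)=\int_0^t\varphi_k\,dG$, so that $X_0=G-I$. Let $G_U$ be the increment of $G$ over a dyadic interval $U$ of length at least $h$. Put
$$S(s)=I+\sum_{U\subset(0,s]}G_U^2,\qquad\Gamma(s)=\int_0^s\chi_t(G_tv_t)(G_tv_t)^{\mathsf T}dt,\qquad\gamma=S+\Gamma/\varepsilon.$$
These three processes increase in the order $\preceq$.

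Write $\mathbb E_T$ for the average over $\mathcal T$ with $B$ fixed. We *freeze* $T$ at the first grid point $s$ at which $\langle\gamma^T(s),\mathbb E_{T'}\gamma^{T'}(s)\rangle>\theta$. This does not happen at $s=0$. We stop all the $G^T$ at $\sigma$, the first time at which $t=m$ or one of the following occurs:

- (S1) $\|\mathbb E_TX_k\otimes X_k\|=1$ for some $k$;
- (S2) $\|X_k^T\|_F=\sqrt r$ for some $k$ and $T$;
- (S3) some $G^T$ has moved by $r^{-20}$ in Frobenius norm within the current grid cell.

In particular, $\|G\|\le2\sqrt r$ and $\|GP_i\|_F\le2\sqrt r$ at all times.

Let $s_T$ be the last grid point before $\sigma$ at which $T$ is unfrozen, and put $\gamma_*=\gamma(s_T)$. Then $\chi_t=0$ for $t>s_T+h$. Since every $\gamma\succeq I$, we also have $\operatorname{tr}\gamma_*\le\theta$.

The matrix $G_t$ is the sum of $I$, at most $J$ completed increments $G_U$, and a remainder bounded by (S3). Over one cell, $\Gamma$ grows by at most $4rh\le\varepsilon$ in norm. Consequently,
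$$\chi_tG_t^2\preceq2\Lambda\gamma_*,\qquad\Gamma(\sigma)\preceq2\varepsilon\gamma_*,\qquad\int_0^\sigma\chi_t|G_tv_t|^2dt\le\Phi.\tag{3.2}$$

Each $X_k$ has Frobenius quadratic variation at rate at most $16\chi_t|G_tv_t|^2$. By Lemma 2.2(1) and a union bound, with probability $1-o(1)$,
$$\sup_t\|X_k^T(t)\|_F\le\Lambda\sqrt\Phi<\sqrt r\qquad\text{for all }k,T.\tag{3.3}$$
The variation over one cell is at most $64rh$. So the same lemma shows that (S3) has probability $o(1)$.

Call the families $T\mapsto I$ and $T\mapsto X_k^T(\sigma)$ *basic*. A basic family $Y$ satisfies
$$\|\mathbb E_TY\otimes Y\|\le1,\qquad\|YP_i\|_F\le\sqrt r,\qquad\|Y\|\le\sqrt r.\tag{3.4}$$
By Lemma 2.4, for $t\le\sigma$ each of $G_t$ and $X_k(t)$ has the form
$$\sum_{Y\text{ basic}}a_Y(t)Y+R_t,\qquad|a_Y(t)|\le\omega_Y,\qquad\sum_Y\omega_Y\le\Lambda,\qquad\|R_t\|_F\le r^{-20}.\tag{3.5}$$
The coefficients do not depend on $T$, and the weights depend on neither $T$ nor $t$.

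**Step 2. Few sets are frozen.** On the level of intervals of length $m2^{-j}$, Parseval's identity gives $\sum_UG_U^2=2^{-j}\sum_{k<2^j}X_k(\sigma)^2$. By (3.4),
$$\|\mathbb E_TS(m)\|_F\le\Lambda\sqrt{nr}.$$
By (3.5) and the Cauchy–Schwarz inequality, $\Gamma(m)\preceq2\Lambda\sum_Y\omega_YYCY+2mr^{-40}I$. Hence
$$\|\mathbb E_T\Gamma(m)\|_F\le3\Lambda^2n\sqrt m.$$
It follows that $\|\mathbb E_T\gamma(m)\|_F^2\le16\Lambda^4n^2r$. By monotonicity and Markov's inequality, at most a fraction $16/\Lambda$ of $\mathcal T$ is ever frozen.

**Step 3. The drift of $\mathbb E_TX_k\otimes X_k$.** If $s_{T'}\le s_T$, then $\gamma_*^{T'}\preceq\gamma^{T'}(s_T)$. Ordering each pair in this way, we obtain for every $\mathcal U\subset\mathcal T$
$$\|\mathbb E_T1_{\mathcal U}\gamma_*\|_F^2\le2\theta\,\mathbb P_T(\mathcal U).$$
Let $a\succeq0$ with $\|a\|_F\le1$, and take $\mathcal U=\{\langle a,\gamma_*\rangle>u\}$. This gives $\mathbb P_T(\mathcal U)\le2\theta/u^2$. Since $\langle a,\gamma_*\rangle\le\theta$, integration yields
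$$\mathbb E_T\langle a,\gamma_*\rangle^2=O(\Lambda\theta).\tag{3.6}$$

The drift in question is $\int\mathbb E_T\,dG\otimes dG$. By Lemma 2.3, its norm is at most four times the supremum, over such $a$ and $b$, of
$$\frac1r\,\mathbb E_T\int_0^\sigma\chi_t\operatorname{tr}(aG_tP_tG_t)\,\langle G_tv_t,bG_tv_t\rangle\,dt.$$
By (3.2) and (3.6), this expression is at most
$$\frac{4\Lambda\varepsilon}r\,\mathbb E_T\langle a,\gamma_*\rangle\langle b,\gamma_*\rangle=O(\Lambda^2\Phi/r)=o(1).$$

**Step 4. The martingale part.** It is the sum of four terms. By transposition and exchange of the tensor factors, they all have the same norm as $\int\varphi_k\,\mathbb E_T[dN\otimes X_k]$.

Expand both factors $G_t$ and the factor $X_k(t)$ by (3.5). Expand the indicator $1_{\{t\le s_T+h\}}$ in $\chi_t$ by Lemma 2.4. Up to a remainder, the coefficient of $dB_t^u$ becomes a combination of the processes
$$W_{t,u}=r^{-1/2}\,\mathbb E_T\big[c_T1_{\{e_t\subset T\}}\,(YP_t\mathbf e_u)(Y'v_t)^{\mathsf T}\otimes Y''\big].$$
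Here $\mathbf e_u$ is a coordinate vector, $|c_T|\le1$, and $Y,Y',Y''$ are basic. The scalar coefficients of the combination are dominated by time-independent weights of total mass at most $\Lambda^4$. The remainder has both variances of Lemma 2.2(2) bounded by $r^{-30}$. This expansion is used only to bound those variances pathwise, so it need not be adapted.

Mark evaluation at an independent $T'$ by a tilde. With $e=(i,j)$ ranging over the pairs contained in $T\cap T'$,
$$\sum_u\int W^{\mathsf T}W\,dt=\mathbb E_{T,T'}\,c_Tc_{T'}\sum_e\frac{\operatorname{tr}(P_iY\tilde Y)}r\,(Y'C_e\tilde Y')\otimes(Y''\tilde Y''),$$
$$\sum_u\int WW^{\mathsf T}dt=\mathbb E_{T,T'}\,c_Tc_{T'}\sum_e\frac{\operatorname{tr}(C_eY'\tilde Y')}r\,(YP_i\tilde Y)\otimes(Y''\tilde Y'').$$
Here the integrals stop at $\sigma$, and $C_e$ denotes the part accumulated by then.

The first expression is increasing in each $C_e$, and the second in each $P_i$, for the order $\preceq$. Replace $C_e$ by $\mu^2I$ in the first and $P_i$ by $I$ in the second. By (3.4) and $C_e\preceq\mu^2P_j$, both are then of the form
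$$\mathbb E_{T,T'}\,\kappa(T,T')\,(Z\tilde Z)\otimes(Y''\tilde Y''),\qquad Z\text{ basic},\qquad|\kappa|\le\mu^2|T\cap T'|^2.$$
We have $[Z\tilde Z]^2=\|(\mathbb E_TZ\otimes Z)^2\|\le1$. So Lemma 2.3 bounds the part with $T\ne T'$ by $\mu^2L^2$. The part with $T=T'$ is at most $\mu^2n^2r^2/r^3\le\mu^2$.

The square roots of the norms of the two variances satisfy the triangle inequality. Hence the martingale has variances
$$O(\Lambda^8\mu^2L^2+r^{-30})=O((\log r)^{-4}).$$
By Lemma 2.2(2) and a union bound over $k$, with probability $1-o(1)$ all these terms have norm below $1/8$ at time $\sigma$. Together with Step 3, this excludes (S1). Thus $\sigma=m$ with probability $1-o(1)$.

**Step 5. Comparison with the planted law.** Put $\beta=P_tdB_t$, $g_t=\langle v_t,G_tv_t\rangle$ and $\tau_t=\operatorname{tr}P_tG_t$. Itô's formula gives
$$d\log\det G=2\chi r^{-1/2}\langle Gv,\beta\rangle-\frac\chi r\big(g\tau+|PGv|^2\big)dt,$$
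$$dG^{-1}=-\chi r^{-1/2}(\beta v^{\mathsf T}+v\beta^{\mathsf T})+\frac\chi r\big(gP+\tau vv^{\mathsf T}+PGvv^{\mathsf T}+vv^{\mathsf T}GP\big)dt.$$
The first identity shows that $G$ remains positive definite.

Define a law $\tilde{\mathbb P}$ by drawing $(T,B)$ from the null law and then $y\sim N(0,G^T_\sigma)$. Let $e^{\tilde\ell}$ be its density with respect to the null law. On the event that $\sigma=m$ and $T$ is not frozen, the two identities give, for all $y$ simultaneously,
$$\begin{aligned}\tilde\ell-\ell={}&\frac1{2r}\int\chi\big(\langle y,v\rangle^2-g\big)\big(|Py|^2-\tau\big)dt-\frac1r\,y^{\mathsf T}C'y\\&+\frac1{2r}\int\chi|PGv|^2dt-r^{-1/2}\int\chi\langle Gv,\beta\rangle,\end{aligned}\tag{3.7}$$
where $C'=\int\chi PGvv^{\mathsf T}dt$.

Write $X\lesssim Y$ if $|X|\le(n\Lambda)^{O(1)}Y$ with $\tilde{\mathbb P}$-probability $1-o(1/n)$, on the event (3.3). By (3.2), the last two terms of (3.7) are $\lesssim\sqrt{\Phi/r}$.

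For the second term, (3.2) and $\|C\|\le n^2$ give $\|C'\|_F\le n\sqrt\Phi$ and $|\operatorname{tr}C'|\le\sqrt{m\Phi}$. By (3.3), both the conditional mean $\operatorname{tr}C'G_\sigma$ and the conditional standard deviation of $y^{\mathsf T}C'y$ are $\lesssim\Phi$. So the second term is $\lesssim\Phi/r$.

For the first term, let $f_t$ be predictable with $|f_t|\le1$, and put $C_f(t)=\int_0^t\chi fvv^{\mathsf T}$. Integration by parts gives
$$\int\chi f\big(\langle y,v\rangle^2-g\big)dt=\big(y^{\mathsf T}C_f(\sigma)y-\operatorname{tr}C_f(\sigma)G_\sigma\big)+\int\operatorname{tr}\big(C_f(t)\,dG_t\big).$$
The bracket has conditional variance at most $2\|C_f(\sigma)G_\sigma\|_F^2\lesssim\Phi$. The stochastic integral has quadratic variation at most $16n^4\Phi$. Thus the left side is $\lesssim\sqrt\Phi$.

The martingale $\operatorname{tr}P_iG_t-r$ has quadratic variation at most $16\Phi$. So with probability $1-o(1)$ it stays within $\sqrt r$ of zero for all $i$. The conditional standard deviation of $|P_iy|^2$ is at most $3\sqrt r$, and hence $|P_iy|^2-r\lesssim\sqrt r$. On the times at which $P_t=P_i$, write
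$$|P_ty|^2-\tau_t=(|P_iy|^2-r)-(\tau_t-r).$$
Apply the preceding estimate with $f=1$ and with $f=(\tau_t-r)/\sqrt r$ truncated to $[-1,1]$, both restricted to those times. After summation over $i$, the first term of (3.7) is at most $(n\Lambda)^{O(1)}\sqrt{\Phi/r}$ with probability $1-o(1)$.

Therefore $\tilde\ell-\ell=o(1)$ with $\tilde{\mathbb P}$-probability $1-o(1)$. So $\tilde{\mathbb P}$ is at total variation distance $o(1)$ from the planted law. Under $\tilde{\mathbb P}$ the transcript has the null law, which proves (a).

Finally, (3.4) gives
$$\tilde{\mathbb E}\langle y,w_k\rangle^4=3\,\mathbb E\,\mathbb E_T\langle w_k,G_\sigma w_k\rangle^2\le12.$$
Markov's inequality proves (b). ∎

### 3.3 The lower bound

Let $D$ be a large integer, and put
$$n=\lceil D^{1+p/2}\rceil,\qquad l=\lfloor\sqrt n\rfloor,\qquad L=\lceil\log r\rceil,\qquad\lambda=(\log r)^{-10}.$$
We assume that $r$ exceeds a large fixed power of $n$.

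Take $n$ row vertices, and $D^2$ column vertices divided into $D$ groups of size $D$. Join each row to one uniformly random column in each group, and write $i\sim j$ for adjacency. Two rows share at least $L$ columns with probability at most $1/L!$. By this and Chernoff's bound, we can fix a graph in which any two rows share fewer than $L$ columns and each column has degree at most $4D^{p/2}$.

Two random $l$-sets of rows also share at least $L$ elements with probability at most $1/L!$, because $l^2\le n$. So we can fix $r^3$ such sets with pairwise intersections smaller than $L$. Add an auxiliary index $0$ to each of them. This gives a family $\mathcal T$ as in Section 3.2, on $n+1$ blocks. Write $y_i=P_iy$.

For each column $j$, let $M^j:\mathbb R^r\to H^j:=\bigoplus_{i\sim j}H_i$ have independent columns with law $N(0,\Sigma^j)$. These matrices are independent given $(T,y)$. In the null case $\Sigma^j=I$. In the planted case
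$$\Sigma^j=I+\Delta^j,\qquad\Delta^j=\frac{\lambda^2}r\sum_{\substack{i,i'\in T,\ i\ne i'\\ i,i'\sim j}}y_iy_{i'}^{\mathsf T}.$$
We work on the event, of probability $1-o(1)$, that $\big||y_i|^2/r-1\big|\le r^{-1/2}\log r$ for all $i$. Outside it we put $\Sigma^j=I$. Then $\frac12I\preceq\Sigma^j\preceq2nI$. The diagonal blocks of $\Delta^j$ vanish, so each single row has the null distribution.

Let $M_{ij}=P_iM^j$, and define
$$M:\ell_p^{D^2}(\ell_2^r)\to\ell_p^n(\ell_2^r),\qquad(Mx)_i=\sum_{j\sim i}M_{ij}x_j.$$
Denote its operator norm by $\|M\|_*$.

**Lemma 3.4.** *With probability $1-o(1)$, we have $\|M\|_*\le8\sqrt rD^{1/q}$ in the null case and $\|M\|_*\ge\frac\lambda4\sqrt rD^{1/q}(l/D)^{1/p}$ in the planted case.*

*Proof.* In the null case, for $\|\alpha\|_p\le1$ and $\|\beta\|_q\le1$, put
$$F(\alpha,\beta)=\sup_{|x_j|=|z_i|=1}\sum_{i\sim j}\beta_i\alpha_j\langle z_i,M_{ij}x_j\rangle.$$
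For unit vectors, $\|zx^{\mathsf T}-z'x'^{\mathsf T}\|_F^2\le|z-z'|^2+|x-x'|^2$. The Sudakov–Fernique inequality therefore gives
$$\frac{\mathbb EF}{\sqrt r}\le\sum_i|\beta_i|\Big(\sum_{j\sim i}\alpha_j^2\Big)^{1/2}+\sum_j|\alpha_j|\Big(\sum_{i\sim j}\beta_i^2\Big)^{1/2}.$$
By Hölder's inequality, the first sum is at most $(D^{p/2-1}\cdot4D^{p/2})^{1/p}\le2D^{1/q}$. Since $q<2$, the second is at most $(\sum_j\sum_{i\sim j}|\beta_i|^q)^{1/q}\le D^{1/q}$.

The function $F$ is $\sqrt D$-Lipschitz in the Gaussian entries. So it exceeds its mean by $\sqrt r$ with probability at most $e^{-r/2D}$. It is a seminorm in each of $\alpha$ and $\beta$. A union bound over $1/4$-nets, which contain at most $9^{n+D^2}$ pairs, proves the first claim.

In the planted case, the rows $i\in T$ can be represented as
$$M_{ij}=(I-\lambda^2y_iy_i^{\mathsf T}/r)^{1/2}Z_{ij}+\lambda r^{-1/2}y_ix_j^{\mathsf T},$$
with independent standard Gaussian matrices $Z_{ij}$ and vectors $x_j$. With probability $1-o(1)$, the vector $x=(x_j)$ has norm at most $2\sqrt rD^{2/p}$. The component of $(Mx)_i$ along $y_i$ equals $(1+o(1))\lambda Dr$ plus a Gaussian of variance at most $2Dr$. So $|(Mx)_i|\ge\lambda Dr/2$ for all $l$ rows of $T$. ∎

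**Lemma 3.5.** *For a large absolute constant $c_1$, every algorithm making at most $r/(n\log r)^{c_1}$ products with $M$ and $M^{\mathsf T}$ has null and planted transcripts at total variation distance $o(1)$.*

*Proof.* We simulate the algorithm by queries of the form (3.1). Let $m=\lfloor r/((n+1)\log r)^{c_0}\rfloor$, enlarging the absolute constant $c_0$ if necessary. Each product will cost $O(n^4\log r)$ queries, so at most $m$ are used.

**Step 1. Revealing the matrices.** A product with $M$ or $M^{\mathsf T}$ is obtained from at most $n^2$ products of the form $M^jv$ or $(M^j)^{\mathsf T}w$, where $w$ lies in one block. Fix $j$ and omit it from the notation.

We maintain a subspace $V\subset\mathbb R^r$ on which $M^j$ is known. We also maintain a subspace $W\subset H^j$, spanned by the earlier vectors $w$, such that $(M^j)^{\mathsf T}W\subset V$. Given the past and $(T,y)$, the columns of $M^j$ on $V^\perp$ are independent with law $N(0,\Sigma)$ conditioned on $P_Ws=0$. By linearity, it suffices to answer for unit vectors $v\perp V$ and $w\perp W$. Orthogonalization keeps $w$ in its block.

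- For $v$, the answer is a sample $s\sim N(0,\Sigma)$ conditioned on $P_Ws=0$. We add $v$ to $V$.
- For $w$, the unknown part of the answer is $\xi v$, where $v$ is a uniform unit vector in $V^\perp$. The variable $\xi^2/\varsigma^2$ is chi-squared with $r-\dim V$ degrees of freedom, where
$$\varsigma^2=1-\langle P_W\Delta w,\Sigma_W^{-1}P_W\Delta w\rangle$$
and $\Sigma_W$ is the compression of $\Sigma$ to $W$. We add $w$ to $W$ and $v$ to $V$. We then also reveal $M^jv$, which has law $N(0,\Sigma)$ conditioned on $P_Ws=\xi w$.

Rotation invariance shows that both operations preserve the conditional law described above. The simulator uses $\varsigma=1$. It remains to sample $N(0,\Sigma)$ conditioned on $P_Ws=u$, where $u=0$ or $u=\xi w$.

**Step 2. Unconditioned samples.** For $\alpha\in H_{i'}$, let $\mathcal O_{ii'}(\alpha)$ be the answer to the query $((i,i'),\alpha/\sqrt r)$. Choose $a\in(0,4\lambda^2)$ with $2a-a^2=4\lambda^2$.

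Suppose that $\alpha\in H^j$ is supported on $\kappa$ specified blocks. Draw fresh standard Gaussian vectors $g_i\in H_i$, for $i=0$ and for $i\sim j$. Define $\mathcal S(\alpha)\in H^j$ by
$$2\mathcal S(\alpha)_i=g_i+\mathcal O_{ii}(-ag_i)+\mathcal O_{i0}(2\lambda g_0)+\kappa^{-1/2}\sum_{i'}\mathcal O_{ii'}\big(2\sqrt\kappa\,\lambda^21_{\{i'\ne i\}}\alpha_{i'}\big),$$
where the sum runs over the $\kappa$ blocks.

In the null case, $\mathcal S(\alpha)$ is standard Gaussian. In the planted case it is Gaussian with mean $\Delta\alpha$ and covariance
$$\tilde\Sigma=I+\frac1{4r}\Big(\sum_i\big(-2a+a^2|y_i|^2/r\big)y_iy_i^{\mathsf T}+4\lambda^2\frac{|y_0|^2}r\sum_{i,i'}y_iy_{i'}^{\mathsf T}\Big),$$
where the sums run over the rows of $T$ adjacent to $j$. Hence $\|\tilde\Sigma-\Sigma\|_F\le nr^{-1/2}\log r$.

**Step 3. Conditioning.** Let $k_1=\lceil10\log_2r\rceil$, and choose $b_k=b_02^{-k}$ with $\sum_{k=0}^{k_1}b_k^2=1$. Put $e_k=P_Ws_k-u$, where
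$$s_0=u+b_0\mathcal S(u/b_0),\qquad s_k=s_{k-1}-e_{k-1}+b_k\mathcal S(-e_{k-1}/b_k).$$
The first call uses $\kappa=1$, and the others use all blocks adjacent to $j$. The simulator returns $s_{k_1}-e_{k_1}$.

Let $z_k\sim N(0,\tilde\Sigma)$ be the independent noises in these calls. Then $s_{k_1}\in\Sigma W+\sum_kb_kz_k$, and
$$e_0=P_W\Delta u+b_0P_Wz_0,\qquad e_k=-P_W\Delta e_{k-1}+b_kP_Wz_k.\tag{3.8}$$
Let $\Pi=I-\Sigma\Sigma_W^{-1}P_W$, the projection onto $W^\perp$ along $\Sigma W$. The returned vector is
$$\Sigma\Sigma_W^{-1}u+\Pi\sum_kb_kz_k+(\Sigma\Sigma_W^{-1}-I)e_{k_1}.\tag{3.9}$$
The required law is $N(\Sigma\Sigma_W^{-1}u,\Pi\Sigma\Pi^{\mathsf T})$, whose covariance is at least $\frac12I$ on $W^\perp$. In the null case the simulation is exact.

**Step 4. Admissibility.** Consider the null case. By Lemma 2.2(2), with probability $1-o(1)$ the sum of $g_ig_i^{\mathsf T}$ over all calls has norm at most $r\log^2r$ for each $i$. This bounds the contributions of the terms $\mathcal O_{ii}(-ag_i)$ and $\mathcal O_{i0}(2\lambda g_0)$ to $C_e$ by $O(\lambda^2\log^2r)I$.

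With probability $1-o(1)$, all $\xi^2\le2r$. The vectors $w$ belonging to one column are orthonormal, and two distinct rows share fewer than $L$ columns. So the first calls in Step 3 contribute $O(\lambda^4L)I$ to each $C_e$.

By (3.8), the later calls have argument $-2P_Wz_{k-1}$, and $\dim W\le m$. Lemma 2.2(2), applied to the matrix with these columns, bounds their contribution by $O(n\lambda^4m\log^2r/r)I$.

Thus $C_e\preceq\mu^2I$ for all $e$ with probability $1-o(1)$, where $\mu=\lambda\log^2r$. We halt the simulator just before any violation. It is then $\mu$-admissible, and $\mu L\le(\log r)^{-6}$. By Proposition 3.3(a), it halts with probability $o(1)$ in the planted case as well.

**Step 5. Accuracy in the planted case.** Given $(T,y)$, compare the true experiment with the simulation without halting. Stop both as soon as a new vector $w$ makes $\sum\langle y,w\rangle^4$ exceed $m\log r$. By Proposition 3.3(b) and Step 4, the simulation is stopped with probability $o(1)$.

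Before stopping, $|P_Wy|^2\le m\sqrt{\log r}\le r/4$. Therefore
$$\|P_W\Delta P_W\|\le\tfrac14,\qquad0\le1-\varsigma^2\le\langle y,w\rangle^2/r.$$
Replacing $\varsigma$ by $1$ costs relative entropy $O(r(1-\varsigma^2)^2)=O(\langle y,w\rangle^4/r)$. These costs sum to $O(m\log r/r)$.

By (3.8), the mean of $e_{k_1}$ has norm at most $4^{-k_1}|u|$, and its coefficient on each $z_k$ has norm at most $2^{-k_1}$. Also $\|\Pi\|=O(n)$. So (3.9) is a Gaussian on $u+W^\perp$. Its mean differs from the required one by $O(nr^{-20}|u|)$, and its covariance differs by $O(n^3r^{-1/2}\log r)$ in Frobenius norm. The expected relative entropy of one sample is therefore $O(n^6\log^2r/r)$.

By the chain rule, the total relative entropy is $o(1)$. Pinsker's inequality shows that the simulation is within total variation distance $o(1)$ of the true experiment. The lemma now follows from Proposition 3.3(a). ∎

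*Proof of Theorem 3.1(ii).* We have $l/D\ge\frac12D^{(p-2)/4}$. Since $p>2$, we can take $D=\lceil(K\log d)^{c_2}\rceil$ with $c_2$ so large that
$$(\log d)^{-10}(l/D)^{1/p}>128K.$$
Put $r=\lfloor(d/(c_3n))^{2/p}\rfloor$ with $c_3$ large. If $r\le(n\log d)^{c_4}$ for a large fixed $c_4$, then $d^{2/p}\le(K\log d)^c$. In that case the claim only says that one product is needed. So we may assume that $r$ is large and that Lemmas 3.4 and 3.5 apply.

Take $U,V$ from Lemma 2.1 and put
$$A=(U\oplus\dots\oplus U)\,M\,(V^{\mathsf T}\oplus\dots\oplus V^{\mathsf T}).$$
By the choice of $r$, this matrix can be padded with zeros to size $d\times d$. By duality, $V^{\mathsf T}$ maps the unit ball of $\ell_p$ onto a set lying between the Euclidean balls of radii $1$ and $2$. Hence
$$\|M\|_*\le\|A\|_p\le4\|M\|_*.$$

By Lemma 3.4, an estimate within the factor $K$ distinguishes the null case from the planted case with probability at least $2/3-o(1)$. Each product with $A$ or $A^{\mathsf T}$ uses one product with $M$ or $M^{\mathsf T}$. Lemma 3.5 therefore gives
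$$\operatorname{cost}_p(d,K)\ge r/(n\log r)^{c_1}\ge d^{2/p}(K\log d)^{-c}.\qquad∎$$

**Corollary 3.6.** *Let $1<s<\infty$, $s\ne2$, and put $s^*=\max\{s,s/(s-1)\}$. As $d\to\infty$,*
$$\operatorname{cost}_s\big(d,(\log d)^2\big)=d^{2/s^*}(\log d)^{\pm O_s(1)}.$$
*For every sufficiently large fixed $K$, the upper and lower limits of $\log\operatorname{cost}_s(d,K)/\log d$ lie in $[2/s^*,\,2/s^*+O_s(1/K)]$.*

*Proof.* Transpose if $s<2$. Apply Theorem 3.1 with $k=\lfloor\log d\rfloor$ and with $k=\lfloor K/c\rfloor$, respectively. ∎

## 4 Application to the split feasibility problem

We now compare the step-sizes (1.3) and (1.4) for $E_1=E_2=\ell_p^d$, $2<p<\infty$. Let
$$\Delta_p(x,z)=\tfrac1q\|x\|_p^p-\langle Jx,z\rangle+\tfrac1p\|z\|_p^p$$
be the Bregman distance.

**Corollary 4.1.**

(a) *Suppose that a procedure returns, for every nonzero $A$ and with probability at least $2/3$, a step-size in $[t^*(A)/K,\,t^*(A))$. Then it needs at least $d^{2/p}(K\log d)^{-c}$ products in the worst case.*

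(b) *Suppose that (1.1) has a solution $z$. Fix $x_1\in C$ and $\rho>0$ with $\rho(pq-C_q\rho^{q-1})>0$. Then (1.2) with the step (1.4) and $\rho_n=\rho$ finds $x\in C$ with $\operatorname{dist}(Ax,Q)\le\delta$ after*
$$O_{p,\rho}\big(1+\|A\|_p^p\,\Delta_p(x_1,z)\,\delta^{-p}\big)$$
*products, independently of $d$.*

*Proof.* Part (a) follows from Theorem 3.1(ii), because $t^*(A)$ is a known constant times $\|A\|_p^{-p}$.

Part (b) is the estimate (3.1.5) of [21], summed over $n$. Indeed, $\langle\nabla f(x_n),x_n-z\rangle\ge pf(x_n)$, so $\nabla f(x_n)\ne0$ unless $x_n$ is a solution. Xu's inequality [29] then gives
$$\Delta_p(x_{n+1},z)\le\Delta_p(x_n,z)-\Big(p\rho-\frac{C_q}q\rho^q\Big)\frac{f(x_n)^p}{\|\nabla f(x_n)\|_q^p}.$$
The last fraction is at least $\big(\operatorname{dist}(Ax_n,Q)/(p\|A\|_p)\big)^p$. Summation completes the proof. ∎

**Remark 4.2.** For fixed relative accuracy and large $d$, solving the SFP with the self-adaptive step is thus polynomially cheaper than finding a step-size within a constant factor of the bound (1.3). In Euclidean space, the latter task costs only $O(\log d)$ products. The comparison concerns estimation of the global norm; it does not exclude other norm-free rules, such as backtracking.

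**Remark 4.3.** The results count products in exact arithmetic, and no numerical experiments are claimed. The algorithm of Theorem 3.1(i) searches exponentially large nets. The powers of $\log d$ have not been optimized. For a fixed large factor $K$, the exponent is determined only up to $O(1/K)$, and the upper bound does not cover factors close to $1$.
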